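# Sharp Limits on Gradient Bias for Learning Sparse Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the gradient of the exact log-likelihood must be known in order to recover the graph of an Ising model on $N$ variables with bounded degree and weights. The answer is $\Theta(1/\sqrt N)$ per coordinate. We first construct models with different graphs whose first and second moments all agree within $\mathcal O(1/\sqrt N)$, which is optimal. This disproves a dimension-free separation lemma of Santhanam and Wainwright. We then show that moments of any fixed order can agree within $N^{-1/2+\epsilon}$. Finally, we show that the $\ell_1$ regularizer produces a harmful bias by itself. With $T$ samples and a penalty of order $\sqrt{\log N/T}$ or larger, thresholded exact maximum likelihood needs $T=\Theta(N\log N)$, while nodewise logistic regression needs only $\mathcal O(\log N)$. Smaller penalties incur a total coupling error linear in $N$.

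## 1. Introduction

The gradient of the log-likelihood of an Ising model is the difference between the moments of the model and those of the data. Neither is known exactly. The former are approximated by a sampler, and the latter come from a finite dataset.

Honorio (2012) analyzed the optimization of the exact $\ell_1$-regularized likelihood with biased gradients, and Atchadé et al. (2017) developed this analysis further. The motivation is that the exact likelihood should be a better objective than its tractable surrogates. These results concern convergence of the optimization. They do not say how much bias can be tolerated before the *graph* is lost, or whether the exact optimum is a good estimate of the graph.

The surrogates are now well understood. For bounded degree and weights, local methods recover the graph from $\mathcal O(\log N)$ samples at every temperature (Bresler, 2015; Vuffray et al., 2016). Nodewise logistic regression can fail without thresholding (Bento & Montanari, 2009), but it succeeds once small weights are removed (Lokhov et al., 2018; Wu et al., 2019).

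Less is known about methods that match moments. Inverting the moments is computationally hard (Bresler et al., 2014; Montanari, 2015). The inverse is stable in the Euclidean norm (Anshu et al., 2021), and entrywise at high temperature (Haah et al., 2022). Guarantees for the penalized likelihood require a sample size that grows with the number of edges (Miasojedow & Rejchel, 2018).

This growth appeared to be avoidable. Santhanam & Wainwright (2012, Lemma 6 of the arXiv version) state that zero-field models with different graphs have pairwise moments separated by a constant. That constant depends only on the smallest edge weight and the largest neighborhood weight. More recently, Jayakumar et al. (2026) showed that constant accuracy suffices for moments whose order grows with the neighborhood weight, and asked what can be done with lower orders.

For biased optimization, we show that an entrywise error $\tau$ in the moments can conceal $\Theta(N\tau^2)$ edges, and no more. The separation lemma above is therefore false. (The sufficiency of $\mathcal O(\log N)$ samples, for which it was used, follows from the local methods.) We also show that no fixed order of moments restores a dimension-free separation. These bounds apply to all algorithms and use no complexity assumption.

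For structure learning, we show that no adversary is needed. With i.i.d. data and exact optimization, the regularized likelihood can need exponentially more samples than logistic regression. To our knowledge, none of these lower bounds was known.

Our constructions use several existing ideas. These are secret sharing against probes (Ishai et al., 2003), parity interactions with gauge symmetry (Wegner, 1971), and auxiliary spins that represent higher-order factors (Younes, 1996). We also use the second-moment threshold for broadcasting on trees (Kesten & Stigum, 1966) and Richardson extrapolation to zero noise (as in Temme et al., 2017).

## 2. The Learning Problem

In this section, we fix notation and give the upper bounds that Section 3 will match.

### 2.1. Problem Setup

An Ising model with parameters $\theta=(\mathbf W,\mathbf b)$ is the distribution on $\{-1,+1\}^N$ given by

$$p_\theta(x)=\frac1{\mathcal Z(\theta)}\exp\Big(\sum_{i<j}w_{ij}x_ix_j+\sum_ib_ix_i\Big).\tag{1}$$

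Its edges are the pairs with $w_{ij}\ne0$. Norms of $\mathbf W$ are vector norms over pairs. Let $\mu(\theta)$ collect all first and second moments. Given approximate moments $\tilde\mu$ and $\rho>0$, consider

$$\min_\theta\ \log\mathcal Z(\theta)-\langle\theta,\tilde\mu\rangle+\rho\|\mathbf W\|_1.\tag{2}$$

The smooth part is strictly convex, with gradient $\mu(\theta)-\tilde\mu$. When $\tilde\mu$ is the empirical moment vector $\hat\mu$ of $T$ samples, this is the problem of Honorio (2012), up to a rescaling of the couplings. By his Theorem 2, a minimizer $\hat\theta$ exists if no spin is constant in the data.

**Definition 1.** *The class $\mathcal I_N(d,\alpha,\beta)$ contains the models of maximum degree at most $d$, with $|b_i|\le\beta$ for all $i$ and $\alpha\le|w_{ij}|\le\beta$ on all edges.*

Throughout, $c$ and $C$ are positive constants that may change between lines. They never depend on the number of spins or of samples.

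We use coordinates centered at a ground truth $\theta^*$, under which expectations are taken. Put $\bar x_i=x_i-\mathbb Ex_i$, $\phi_i=\bar x_i$ and $\phi_{ij}=\bar x_i\bar x_j-\mathbb E\bar x_i\bar x_j$. Then $p_\theta\propto p_{\theta^*}e^{\langle\delta,\phi\rangle}$, where

$$\delta_{ij}=w_{ij}-w^*_{ij},\qquad \delta_i=b_i-b_i^*+\sum_j\delta_{ij}\mathbb Ex_j.$$

Let $\Lambda(\delta)=\log\mathbb Ee^{\langle\delta,\phi\rangle}\ge0$ and $\mathbf H=\mathbb E\phi\phi^{\mathsf T}$. Let $\xi$ be the mean of $\phi$ computed from $\tilde\mu$, so that $\|\xi\|_\infty\le3\|\tilde\mu-\mu(\theta^*)\|_\infty$. The objective in eq.(2), minus its value at $\theta^*$, is

$$F(\delta)=\Lambda(\delta)-\langle\xi,\delta\rangle+\rho(\|\mathbf W\|_1-\|\mathbf W^*\|_1).\tag{3}$$

### 2.2. Bounds

The upper bounds follow the usual strong convexity argument (Negahban et al., 2012; Anshu et al., 2021). Complete proofs of all statements are in the appendices.

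**Lemma 2.** *For $\theta^*\in\mathcal I_N(d,\alpha,\beta)$ there is $c=c(d,\beta)$ such that $\mathbf H\succeq c\mathbf I$ and $\Lambda(\delta)\ge c\min(\|\delta\|_2^2,\|\delta\|_2)$ for all $\delta$.*

**Theorem 3.** *Let $\theta^*\in\mathcal I_N(d,\alpha,\beta)$.*

*i. If $\theta$ is in the same class and $\|\mu(\theta)-\mu(\theta^*)\|_\infty\le\tau$, the two graphs differ in at most $CN\tau^2$ pairs.*

*ii. If $\|\xi\|_\infty\le\rho\le c/\sqrt N$, the minimizer of eq.(3) satisfies $\|\delta\|_2\le C\rho\sqrt N$. Here $c$ and $C$ depend only on $d$ and $\beta$.*

*Proof Sketch.* Only $\mathcal O(N)$ coordinates of the error act against the curvature of Lemma 2 (Appendix A). □

A fixed point of a proximal gradient iteration with a biased gradient solves eq.(2) with a shifted $\tilde\mu$. Hence a total error $\tau\le c/\sqrt N$ is harmless: one takes $\rho=3\tau$ and thresholds at $\alpha/2$. By Hoeffding's inequality, $T\ge CN\log N$ samples suffice with $\rho=9\sqrt{\log N/T}$.

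## 3. Lower Bounds for Biased Gradients

In this section, we show that these bounds cannot be improved. The mechanism is that many tiny perturbations add up along a route that low-order moments cannot see, and together imitate one edge.

### 3.1. Construction

**Bits.** A bit is stored in a *cell* $X$ of spins. A cell has a reference law $\nu$, a flip that preserves $\nu$, and a linear function $\omega(X)$ that the flip negates. The value of the bit is $s=\operatorname{sign}\omega(X)\in\{-1,0,1\}$. We write $\kappa=\nu(s\neq0)$.

- A *plain* cell is one uniform spin, with $\omega(X)=X$ and $\kappa=1$.
- A *quiet* cell has two halves of $r$ spins, which the flip exchanges. If the halves contain $n_1$ and $n_2$ positive spins, then $\omega=n_1-n_2$ and $\nu\propto e^{-K(n_1+n_2-1)^2}$.

For a quiet cell, $\kappa\to1$ as $K\to\infty$. Also, given any value of $s$, the probability that a given spin is positive has a limit of at most $1/r$. For any $\zeta>0$ we can therefore make this probability at most $\zeta$, with $\kappa\ge0.99$. Quiet cells are needed only in Theorem 10.

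**Checks.** A *check* of strength $t$ on a set $Q$ of bits is the factor $1+t\prod_{b\in Q}s(b)$. Our distributions are products of reference laws and checks. The next lemma turns them into Ising models, in which all spins are observed.

**Lemma 4.** *Fix the cells of a check, a number $t_0<1$ and $\zeta>0$. For $|t|\le t_0$, the check is proportional to the marginal of an Ising factor with boundedly many auxiliary spins, adjacent only to the spins of these cells. Either of the following can be arranged.*

*i. The couplings are $\pm\frac14\log2$ and do not depend on $t$. The fields are Lipschitz in $t$. Each auxiliary spin is positive with conditional probability at most $\zeta$.*

*ii. For four plain cells and $t>0$, there are no fields.*

*In case i with quiet cells, and in case ii, the flips of an even number of bits act on the auxiliary spins by permutations that preserve the factor.*

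*Proof Sketch.* Assign auxiliary spins to each configuration of the cells and tune their weights (Appendix B). □

The *block* of a check consists of the spins in its cells and its auxiliary spins.

**Rings.** A *logical bit* $u$ consists of $q\ge3$ bits $a_{u,1},\dots,a_{u,q}$, called its *shares*. Its value is $\sigma_u=\prod_is(a_{u,i})$. A *ring* on a set $R$ of logical bits has $q$ new bits $y_1,\dots,y_q$, called *links*, with $y_{q+1}=y_1$. In *layer* $i$ it has a check of strength $t_i$ on $\{y_i,y_{i+1}\}\cup\{a_{u,i}:u\in R\}$.

Expand the product of these checks and average over the links. Only the empty and the full term survive, which gives

$$1+\kappa^qt_1\cdots t_q\,\sigma_R,\qquad \sigma_R=\prod_{u\in R}\sigma_u.\tag{4}$$

**Offsets.** An *offset* on a pair $\{i,j\}$ adds a spin $g$ with no field and with couplings $J,J'$ to $x_i,x_j$. It also subtracts $\operatorname{atanh}(\tanh J\tanh J')$ from $w_{ij}$. The law of the old spins is unchanged, and

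$$\mathbb E[g\mid\text{all other spins}]=c_1x_i+c_2x_j,\qquad|c_1|+|c_2|\le1.\tag{5}$$

Thus $w_{ij}$ can be shifted by any prescribed amount, with $J$ as large as we wish.

**Definition 5.** *Let $L\ge4$ be even and $m=2^L$. The amplifier of size $m$ has a logical bit with four shares at each vertex of the complete binary tree of height $L$.*

*Each tree edge between heights $h-1$ and $h$ carries a ring on its endpoints, whose four checks have strength $t$ given by $t^4\kappa^8=\vartheta_h$. Here $\vartheta_h=1/\sqrt3$ for $h\le L/2$ and $\vartheta_h=\sqrt3/2$ for $h>L/2$.*

*If $u$ is the root or a leaf, it also has a port: a new bit $p_u$ and a check of strength $\frac12$ on $\{p_u,a_{u,2},a_{u,3},a_{u,4}\}$.*

*The plain amplifier uses plain cells and Lemma 4.ii. The quiet amplifier uses quiet cells and Lemma 4.i.*

An amplifier has $\mathcal O(m)$ spins, bounded degree and bounded treewidth. Its parameters take finitely many values. With $P_h=\prod_{j\le h}2\vartheta_j^2$, the choice of $\vartheta_h$ gives

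$$\vartheta_1\cdots\vartheta_L=m^{-1/2},\qquad\sum_{h=0}^LP_h\le6.\tag{6}$$

**Lemma 6.** *Let $\theta^*$ be an amplifier. There are two sets $U_{\rm top}$ and $U_{\rm leaf}$ of non-edges, on disjoint sets of spins, such that $|U_{\rm top}|\le C$ and each spin is in at most $C$ of these pairs. There is a vector $v$ supported on $U=U_{\rm top}\cup U_{\rm leaf}$ with the following properties.*

*i. $\|v\|_2\le C$ and $\sum_{e\in U_{\rm leaf}}|v_e|\ge c\sqrt m$.*

*ii. For $\|\delta\|_2\le c$,*

$$|\langle v,\nabla\Lambda(\delta)\rangle|\le C\max_{e\in U_{\rm top}}|\delta_e|+C\|\delta\|_2^2.$$

*This remains true if an offset is attached to each pair in $U_{\rm leaf}$.*

*iii. There is an orthogonal projection $\Pi$, with range supported on $U$, such that $\Pi v=v$ and $\|\Pi z\|_\infty\le\|z\|_\infty$ for all $z$. For $\delta$ in its range, $\nabla\Lambda(\delta)-\nabla\Lambda(-\delta)=2\Pi\nabla\Lambda(\delta)$.*

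*Proof Sketch.* A pair of spins can detect a global flip of $\sigma$ only at a port. We take $v$ to be the residual from regressing a root statistic on the leaf statistics, and use eq.(6) to bound its norms (Appendix C). □

### 3.2. Deterministic Errors

First, we show that Theorem 3.i is sharp.

**Theorem 7.** *There are $d,\alpha,\beta,c,C$ such that, for all $N$ and $C/\sqrt N\le\tau\le1$, the class $\mathcal I_N(d,\alpha,\beta)$ contains two zero-field models with*

$$\|\mu(\theta)-\mu(\theta')\|_\infty\le\tau$$

*whose graphs differ in at least $cN\tau^2$ pairs.*

*Proof Sketch.* Tilt the plain amplifier in two opposite directions, chosen so that only the leaf moments differ. Lemma 6 forces a constant change at the root (Appendix D). □

**Corollary 8.** *Let $\tau$ be as in Theorem 7, and suppose that $\tilde\mu=\mu(\theta^*)$ exactly. Consider any algorithm that accesses $\tilde\mu$ only through gradients with entrywise error at most $\tau$. For some model in the class and some admissible errors, it misclassifies at least $cN\tau^2$ pairs with probability at least $\frac12$.*

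*Proof.* Answer every query with the gradient for the midpoint of $\mu(\theta)$ and $\mu(\theta')$. This is admissible for both models. Any output is at least half their graph distance from one of them. □

### 3.3. Moments of Higher Order

Second, we show that higher moments do not remove the obstruction. The concealed edge can even be the heaviest one in the model.

**Theorem 9.** *For every integer $k\ge1$, every $\epsilon>0$ and every $w\ne0$, there are $d,\alpha,\beta$ such that the following holds for all large $N$. The class $\mathcal I_N(d,\alpha,\beta)$ contains two models with these properties.*

*i. One has $w_{12}=w$ and the other has $w_{12}=0$. All other couplings coincide and lie in $\{0,\pm\frac14\log2\}$.*

*ii. Their marginals on every set of $k$ spins are within $N^{-1/2+\epsilon}$ in total variation.*

*Proof Sketch.* Replace the edge by an interaction among noisy copies of $x_1x_2$, chosen so that no $k$ of the copies reveal the replacement. Repeat on each new interaction until all are tiny, and hide the copies in rings (Appendix E). □

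For $k\ge2$, the exponent $\frac12$ is optimal by Theorem 3.i.

### 3.4. The Bias of the Regularizer

Finally, we consider i.i.d. data and exact optimization. At the optimum of eq.(2), the moment of each selected edge differs from its empirical value by exactly $\rho$. The sign of the difference is determined by the sign of the coupling, so a model can align these errors with $v$.

**Theorem 10.** *For every sufficiently small $\lambda>0$ there are $d,\alpha,\beta,c,C$ with the following property. Let $C\log N\le T\le cN\log N$ and $\rho_0=\lambda\sqrt{\log N/T}$. There is $\theta^*\in\mathcal I_N(d,\alpha,\beta)$ such that, with probability tending to one as $N\to\infty$, the solutions of eq.(2) for $T$ i.i.d. samples satisfy both of the following.*

*i. For every $\rho\ge\rho_0$ and every threshold $t\ge0$, the graph $\{ij:|\hat w_{ij}|>t\}$ differs from the true graph in at least $cN\log N/T$ pairs.*

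*ii. For every $0<\rho<\rho_0$, we have $\|\hat{\mathbf W}-\mathbf W^*\|_1\ge cN$.*

*Proof Sketch.* The model contains amplifiers of all relevant sizes, weak isolated edges, and isolated spins. An amplifier of size about $\rho^{-2}$ creates a false edge heavier than the weak true ones. A small $\rho$ overfits the isolated spins (Appendix F). □

The conclusions hold for all $\rho$ and $t$ on one event, so they cover data-dependent tuning. Together with Theorem 3.ii, Claim i gives the sample complexity $\Theta(N\log N)$ for $\rho\ge\rho_0$.

In comparison, $\ell_1$-constrained logistic regression estimates all couplings in the same class within $\mathcal O((\log N/T)^{1/4})$ (Wu et al., 2019, Theorem 1). After thresholding, it recovers the graph from $\mathcal O(\log N)$ samples, and its total error is $o(N)$ once $T/\log N\to\infty$.

**Concluding Remarks.** Our constants are large, and the smallest degree and coupling strength at which the effect appears are unknown. Theorem 10.ii shows that very small penalties give poor parameters, but it does not exclude that thresholding such an estimate recovers the graph. We also do not know whether the factor $N^\epsilon$ in Theorem 9 can be removed.

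## Appendix A. Upper Bounds

**Proof of Lemma 2.** Color the graph with at most $d^2+1$ colors so that spins at distance one or two have different colors. Every singleton or pair lies in a union of two color classes. Hence some such union $I$ satisfies $\|\delta_I\|_2\ge c\|\delta\|_2$, where $\delta_I$ keeps the coordinates inside $I$.

Given the spins outside $I$, the set $I$ splits into independent clusters of at most two spins. All configurations of a cluster have probability at least $c$. Let $\tilde x_i$ be the conditionally centered spins. Then $f=\langle\delta,\phi\rangle$ takes the form

$$f=\text{const}+\sum_{i\in I}\tilde\delta_i\tilde x_i+\sum_{\{i,j\}\subset I}\delta_{ij}\tilde x_i\tilde x_j,$$

where $\tilde\delta_i=\delta_i+\sum_j\delta_{ij}\mathbb E[\bar x_j\mid x_{I^c}]$ has mean $\delta_i$.

Terms belonging to different clusters, or to different pairs of clusters, are uncorrelated. The conditional variance of $f$ is therefore at least $c$ times the sum of the squared coefficients displayed.

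For functions of degree two on such a product space, the $L^1$ and $L^2$ norms are comparable by hypercontractivity (O'Donnell, 2014, Chapter 10). Jensen's inequality now gives $\mathbb E|f|\ge c\|\delta_I\|_2\ge c\|\delta\|_2$. In particular $\mathbf H\succeq c\mathbf I$.

The function $\psi(y)=e^{-y}-1+y$ is convex and increasing for $y\geq0$, and $e^f\ge1+f+\psi(|f|)$. Thus $\Lambda(\delta)\ge\log(1+\psi(c\|\delta\|_2))$. This proves the bound for $\|\delta\|_2\le1$. Convexity along rays gives the rest. □

**Proof of Theorem 3.** For Claim i, let $\Delta=\theta-\theta^*$. All models on the segment have degree at most $2d$. The support of $\Delta$ also has bounded degree, so centering changes its norm by at most a constant factor. Integrating Lemma 2 along the segment gives

$$c\|\Delta\|_2^2\le\langle\Delta,\mu(\theta)-\mu(\theta^*)\rangle\le C\tau\sqrt N\|\Delta\|_2.$$

Each pair on which the graphs differ contributes at least $\alpha^2$ to $\|\Delta\|_2^2$.

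For Claim ii, the penalty dominates the linear term of eq.(3) on the non-edges. Only $\mathcal O(N)$ coordinates remain, so $F(\delta)\ge\Lambda(\delta)-C\rho\sqrt N\|\delta\|_2$. Since $F(0)=0$, Lemma 2 gives both existence of the minimizer and the bound. □

## Appendix B. Realizing a Check

**Proof of Lemma 4.** For case i, let $x\in\{\pm1\}^n$ be the spins of the cells, and let $f(x)$ be the logarithm of the check. For each $z\in\{\pm1\}^n$, introduce $M$ auxiliary spins. Written as $y\in\{0,1\}$, each has the factor $(\lambda_z2^{-\operatorname{dist}(z,x)})^y$, where dist is the Hamming distance. These are Ising factors with couplings $\pm\frac14\log2$. Their marginal is $\exp(M\Psi(\lambda)(x))$, where

$$\Psi(\lambda)(x)=\sum_z\log\big(1+\lambda_z2^{-\operatorname{dist}(z,x)}\big).$$

The derivative $G$ of $\Psi$ at zero is a tensor power of $\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$. It is positive definite, and the constant vector is an eigenvector. So we can fix $B$ with $G^{-1}(f+B)\ge1$ entrywise for all $|t|\le t_0$.

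For large $M$, the inverse function theorem gives

$$\lambda=\Psi^{-1}\big((f+B)/M\big)=G^{-1}(f+B)/M+\mathcal O(M^{-2}).$$

This vector is smooth in $t$, and its entries lie in $[1/(2M),\zeta]$. The map $\Psi$ commutes with permutations of the spins, and so does its local inverse. Hence a permutation that preserves $f$ also preserves $\lambda$, which gives the symmetry claim.

For case ii, take one auxiliary spin $y_z=\pm1$ for each $z\in\{\pm1\}^4$ with product $-1$, with factor $e^{Jy_z\langle z,x\rangle}$. Up to a constant, the marginal is $\cosh^8(2J)$ if $\prod x_i=1$, and $\cosh^2(4J)$ otherwise. The ratio is continuous in $J$, equals one at $J=0$, and is unbounded, so it attains $(1+t)/(1-t)$. Even flips permute the vectors $z$. □

## Appendix C. The Amplifier

Call a family of centered, uniformly bounded random variables *local* if each is a function of boundedly many independent seeds, and each seed is used by boundedly many variables.

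**Lemma 11.** *For a local family $X$ and $p\ge2$,*

$$\|\langle a,X\rangle\|_{L^p}\le C\sqrt p\|a\|_2,\qquad\|X^{\mathsf T}AX-\mathbb EX^{\mathsf T}AX\|_{L^p}\le Cp\|A\|_F.$$

*Proof.* Martingale differences satisfy the following inequality (Rio, 2009):

$$\Big\|\sum_nd_n\Big\|_{L^p}^2\le(p-1)\sum_n\|d_n\|_{L^p}^2.\tag{7}$$

Join two variables if they share a seed, and color this graph as in Appendix A. Each color class is independent, so eq.(7) gives the linear bound.

The diagonal and adjacent products form a local family after centering, so the linear bound covers them. Split the remaining products by their pair of colors. Two color classes form independent clusters of size at most two, and the remaining products join different clusters. Reveal the clusters in order, apply eq.(7), and apply the linear bound to each increment. □

**Proof of Lemma 6.**

*Step 1: the logical process.* By eq.(4), $\sigma$ is a Markov chain down the tree. A child $u'$ of $u$ has its reference law multiplied by $1+\kappa^4t^4\sigma_u\sigma_{u'}$. Thus $\mathbb E[\sigma_{u'}\mid\sigma_u]=\vartheta_h\sigma_u$ when $u$ has height $h$.

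The chain can be generated as follows. Draw the $|\sigma_u|$ independently, each equal to one with probability $\kappa^4$. Given these, draw a uniform root sign and independent edge signs with means $\kappa^4t^4|\sigma_u|$, where $u$ is the parent. Multiply the signs along paths from the root.

Call a function of $\sigma$ *even* or *odd* according to its behavior under $\sigma\to-\sigma$. An even function on a subtree depends only on the absolute values and edge signs there. So bounded even functions on bounded subtrees, with bounded overlap, form a local family after centering.

Given $\sigma$, the shares of different vertices are independent. The links, the ports and the remaining spins can then be drawn locally. Hence the conditionally centered spins are a local family given $\sigma$.

*Step 2: symmetries.* A *symmetry* $\gamma$ flips a set of bits that meets every check evenly. By Lemma 4, it acts as a signed permutation of the spins that preserves the model and every block. It multiplies all $\sigma_u$ by a common sign $\chi(\gamma)$.

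We obtain symmetries with $\chi=-1$ as follows. Choose a layer $r(u)$ at each vertex and flip $a_{u,r(u)}$. On each tree edge, flip the links between the two chosen layers, or none if the layers agree. Flip $p_u$ when $r(u)\ne1$.

This symmetry fixes the block of a layer-$i$ check on $uu'$ pointwise if $r(u)=r(u')\ne i$. It fixes the block of the port at $u$ if $r(u)=1$. For any two checks both conditions can be met, with one exception: the port at $u$ together with a layer-one check on an edge at $u$.

Let $Z_u$ be the union of the blocks of these exceptional checks. Let $U_u$ be the set of pairs in $Z_u$ that do not lie in a single block. These are non-edges. Put $U_{\rm top}=U_o$ for the root $o$, and let $U_{\rm leaf}$ be the union over the leaves. We have shown:

$$\text{every singleton or pair outside }U\text{ is fixed by a symmetry with }\chi=-1.\tag{8}$$

Symmetries act on coefficient vectors by signed permutations and preserve $\Lambda$. Let $\Pi$ be the average of $\chi(\gamma)\gamma$. It is an orthogonal projection, commutes with $\mathbf H$, and does not increase $\ell_\infty$ norms. By eq.(8), its range is $V_{\rm top}\oplus V_{\rm leaf}$, where the summands are supported on $U_{\rm top}$ and $U_{\rm leaf}$.

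If $\Pi\delta=\delta$, then $\gamma\nabla\Lambda(\delta)=\nabla\Lambda(\chi(\gamma)\delta)$. Multiplying by $\chi(\gamma)$ and averaging gives the identity in Claim iii.

*Step 3: a moment bound.* We show, with or without the offsets, that

$$\|\langle\delta,\phi\rangle\|_{L^p}\le Cp\|\delta\|_2\qquad(p\ge2).\tag{9}$$

Write $\bar x=X+X'$ with $X'=\mathbb E[\bar x\mid\sigma]$. The family $X$ is local given $\sigma$. Each $X_i'$ is even by eqs.(8) and (5), so $X'$ is local.

Lemma 11 therefore bounds the linear terms, the centered quadratic form in $X'$, and the quadratic form in $X$ centered given $\sigma$. Its linear bound, used twice, handles the cross term:

$$\|X^{\mathsf T}AX'\|_{L^p}\le C\sqrt p\,\Big(\sum_i\|(AX')_i\|_{L^p}^2\Big)^{1/2}\le Cp\|A\|_F.$$

It remains to bound the fluctuation of $\sum A_{ij}\operatorname{Cov}(x_i,x_j\mid\sigma)$. Only nearby pairs contribute, and the even parts form a local family after centering.

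For $e=\{i,j\}\in U$, let $\psi_e$ be the odd part of $\mathbb E[x_ix_j\mid\sigma]$. By eqs.(8) and (5), the odd part of our sum is $\sum_{e\in U}a_e\psi_e$ with $\|a\|_2\le C\|A\|_F$. The terms in $U_{\rm top}$ are bounded in number.

For a leaf pair, $\psi_e$ depends only on $\sigma$ at the leaf and its parent. An odd function on $\{-1,0,1\}$ is linear. So for every ancestor $u$ at height $h\geq1$,

$$\mathbb E[\psi_e\mid\sigma_u]=c_e\vartheta_1\cdots\vartheta_h\,\sigma_u,\qquad|c_e|\le C.\tag{10}$$

Reveal $\sigma$ one vertex at a time from the root down. The martingale increment at a vertex $u$ of height $h$ is at most $C\vartheta_1\cdots\vartheta_h\sum_{e\text{ below }u}|a_e|$. By Cauchy–Schwarz, its square is at most $CP_h\sum_{e\text{ below }u}a_e^2$. Eqs.(6) and (7) bound the $L^p$ norm of the sum by $C\sqrt p\|a\|_2$. This proves eq.(9), and in particular $\mathbf H\preceq C\mathbf I$.

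*Step 4: the vector $v$.* Consider first the model without offsets. At each port put $Y_u=\omega(p_u)\,\omega(a_{u,1})$. A symmetry multiplies $Y_u$ by $\chi$, so $Y_u=\langle y_u,\phi\rangle$ with $y_u$ in $V_{\rm top}$ or $V_{\rm leaf}$.

Given the shares, the value of $p_u$ has mean $\frac\kappa2s(a_{u,2})s(a_{u,3})s(a_{u,4})$. Also, $\mathbb E_\nu[\omega\mid s]$ is a positive multiple of $s$. Hence $\mathbb E[Y_u\mid\sigma]=c_0\sigma_u$ for a constant $c_0>0$.

Let $y'$ be the projection of $y_o$ onto $V_{\rm leaf}$ in the inner product defined by $\mathbf H$, and set $v=y_o-y'$. Then $\Pi v=v$, and $\|v\|_2\le C$ by Lemma 2. The vector $\mathbf Hv$ lies in the range of $\Pi$ and is orthogonal to $V_{\rm leaf}$. It is therefore supported on $U_{\rm top}$.

Put $S=m^{-1/2}\sum_{u\text{ leaf}}Y_u$. By eq.(6), $\operatorname{Cov}(Y_o,S)=c_0^2\kappa^4$. By eq.(9), $\operatorname{Var}S\le C$. By eq.(10), $|\operatorname{Cov}(Y_o,\phi_e)|\le Cm^{-1/2}$ for $e\in U_{\rm leaf}$. Consequently

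$$c\le\frac{\operatorname{Cov}(Y_o,S)^2}{\operatorname{Var}S}\le\langle y',\mathbf Hy'\rangle=\langle y',\mathbf Hy_o\rangle\le Cm^{-1/2}\|y'\|_1,$$

which is Claim i.

Now attach the offsets. By eq.(5), each new coordinate of $\mathbf Hv$ is a combination of old coordinates that involve a spin of some leaf set $Z_u$. Here we use that $\bar x_i^2$ is affine in $x_i$. These old coordinates vanish, so $\mathbf Hv$ is still supported on $U_{\rm top}$.

Finally, eq.(9) gives $\mathbb Ee^{4|\langle\delta,\phi\rangle|}\le2$ for $\|\delta\|_2\le c$. On $[0,1]$, the second derivative of $s\mapsto\langle v,\nabla\Lambda(s\delta)\rangle$ is a third joint cumulant, under a law with density at most $e^{|\langle\delta,\phi\rangle|}$. By Hölder's inequality and eq.(9), it is at most $C\|\delta\|_2^2$ in absolute value. Thus

$$\langle v,\nabla\Lambda(\delta)\rangle=\langle\mathbf Hv,\delta\rangle+\mathcal O(\|\delta\|_2^2),$$

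and Claim ii follows. □

## Appendix D. Proof of Theorem 7

Take the plain amplifier. All spins have mean zero, so centered and ordinary parameters agree. Let $z_e=\operatorname{sign}v_e$ on $U_{\rm leaf}$, and $z_e=0$ elsewhere. For a small constant $\varepsilon$, put $\xi=\varepsilon m^{-1/2}\Pi z$. By Lemma 6,

$$\|\xi\|_\infty\le\varepsilon/\sqrt m,\qquad\|\xi\|_2\le C\varepsilon,\qquad\langle v,\xi\rangle\ge c\varepsilon.$$

Let $\delta$ minimize $\Lambda(\delta)-\langle\xi,\delta\rangle$ over the range of $\Pi$. By Lemma 2, it exists and $\|\delta\|_2\le C\varepsilon$. It satisfies $\Pi\nabla\Lambda(\delta)=\xi$.

By Lemma 6.iii, the moments of the zero-field models $\theta^*\pm\delta$ differ by $2\xi$. Moreover $\langle v,\nabla\Lambda(\delta)\rangle=\langle v,\xi\rangle$. For small $\varepsilon$, Lemma 6.ii then gives a pair $e\in U_{\rm top}$ with $|\delta_e|\ge c\varepsilon$.

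Attach the same offsets, with $J=2$, to both models. Shift the coupling of $e$ by $\delta_e$, and that of every other pair in $U$ by $1$. The pair $e$ now has coupling $2\delta_e$ in one model and $0$ in the other. All other pairs in $U$ have couplings in $[\frac12,\frac32]$.

Both models belong to a fixed class, and their graphs differ exactly in $e$. By eq.(5), all their moments still agree within $2\varepsilon/\sqrt m$.

Choose $m$ with $\tau^{-2}\le m\le16\tau^{-2}$. Take $\lfloor cN/m\rfloor$ disjoint copies and add isolated spins. Moments across components vanish in both models. □

## Appendix E. Proof of Theorem 9

Put $D=2k+1$ and $q=k+2$. Let $t\in(0,2^{-q}]$ be a small constant, and let $\tau$ be a small parameter. We write $z_S=\prod_{j\in S}z_j$.

*Step 1: an extrapolation polynomial.* By Lagrange interpolation, there are $\gamma_1,\gamma_3,\dots,\gamma_D$ with $\sum_j\gamma_jP(j)=P(0)$ for all polynomials $P$ of degree at most $k$. For $S\subseteq\{1,\dots,D\}$, put $c_S=\gamma_{|S|}/\binom D{|S|}$ if $|S|$ is odd, and $c_S=0$ otherwise. Taking falling factorials for $P$ gives

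$$\sum_{S\supseteq B}c_S=\mathbf 1\{B=\emptyset\}\qquad(|B|\le k).$$

Define the odd polynomial $g(z)=\sum_Sc_St^{-|S|}z_S$. Let $\eta_1,\dots,\eta_D$ be independent signs with mean $t$. For $|A|\le k$,

$$\mathbb E[\eta_Ag(\eta)]=t^{|A|}\sum_Sc_St^{-2|A\cap S|}=t^{|A|}\sum_{B\subseteq A}(t^{-2}-1)^{|B|}\sum_{S\supseteq B}c_S=\mathbb E\eta_A.\tag{11}$$

In particular $\mathbb Eg=1$. Put $a_0=1/(2\|g\|_\infty^2)$ and $K=1+\max_S|c_S|$. The constant $K$ does not depend on $t$.

*Step 2: a recursion.* A *source* is a monomial $u$ in logical bits, with an amplitude $h_u$, a scale $\pi_u\leq1$ and an integer multiplicity $r_u$, such that

$$|h_u|\le a_0r_u\pi_u.\tag{12}$$

The first source is $x_1x_2$, with amplitude $w$, scale $1$ and multiplicity $\lceil|w|/a_0\rceil$. A source with $\pi_u\le\tau$ is *terminal*.

Every other source $u$ creates $r_u$ *groups*. A group has $D$ new logical bits $z_1,\dots,z_D$, each with a *reading factor* $1+tz_ju$. Put $a=\tanh(h_u/r_u)$, so that $|a|\le a_0\pi_u$, and expand

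$$\log(1+ag(z))=\sum_Sh_Sz_S.$$

Each nonempty $S$ gives a new source $z_S$, with amplitude $h_S$, scale $t^{|S|}\pi_u$ and multiplicity $\lceil Kt^{-2|S|}\rceil$. Eq.(12) is preserved, because

$$|h_S|\le|ac_S|t^{-|S|}+a^2\|g\|_\infty^2\le K|a|t^{-|S|}.$$

Give each group the scale of the source that created it, which exceeds $\tau$. The sum of the squared scales grows by a factor of at most $2^D(K+1)$ per generation. There are at most $\lceil\log\tau/\log t\rceil$ generations. For small enough $t$, the number of groups is thus $\mathcal O(\tau^{-2-\epsilon})$.

Each logical bit occurs in boundedly many factors. By eq.(12), terminal amplitudes are $\mathcal O(\tau)$.

*Step 3: two logical models.* Let $\mathbb P_0$ be the law defined by the reading factors alone. Under it, $x_1$ and $x_2$ are uniform, the noises $\eta_j=z_ju$ have mean $t$, and all these variables are independent. Define

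$$\mathbb P\propto\mathbb P_0\,e^{wx_1x_2},\qquad\mathbb P'\propto\mathbb P_0\prod_{u\text{ terminal}}e^{h_uu}.$$

Let $M$ be a monomial in $x_1,x_2$, multiplied by at most $k$ distinct factors, each a noise or a terminal source. We claim that

$$|\mathbb E_{\mathbb P}M-\mathbb E_{\mathbb P'}M|\le C\tau\log(1/\tau).\tag{13}$$

Since $e^{h_uu}\propto(1+au)^{r_u}$, we can pass from $\mathbb P$ to $\mathbb P'$ one group at a time, from the top down. At a group $G$, we replace one factor $1+au$ by $1+ag(z)=1+au\,g(\eta)$. At that moment, the other factors of the density relative to $\mathbb P_0$ involve no noise of $G$ or its descendants. The normalizing constant is unchanged, because $\mathbb Eg=1$.

Expand $M$ in the independent variables, using $z_S=\eta_Su^{|S|}$. Suppose it contains the noises $\eta_A$ of $G$, and $n$ noises of proper descendants of $G$. Since $|a|\le\frac12$, the replacement changes its mean by at most

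$$2|a|\,t^n\,\big|\mathbb E[\eta_A(g(\eta)-1)]\big|.\tag{14}$$

Call a terminal source *active* if it is a factor of $M$. Call any other source active if it has an odd number of active children $z_S$ with $|S|$ odd. The noise set $A$ of a group is the symmetric difference of the sets $S$ of its active sources and the set of its noises that are factors of $M$.

If $G$ has no active source, then $|A|\le k$, and eq.(14) vanishes by eq.(11).

Otherwise, follow active sources from $G$ down to a terminal one. At most $k$ groups on this path contain a second active source or a noise factor of $M$, since each such group accounts for a different factor. In every other group on the path, the noise set is exactly the set $S$ that was followed. Comparing scales gives

$$t^n\le t^{-(k+1)D}\,\tau/\pi_u,$$

so eq.(14) is $\mathcal O(\tau)$. This case arises only for ancestors of the terminal factors of $M$, and there are $\mathcal O(\log(1/\tau))$ of those. This proves eq.(13).

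*Step 4: the Ising models.* Give each logical bit $q$ plain shares. Treat $x_1x_2$ as a logical bit with shares $(x_1,x_2,1,\dots,1)$. Implement each reading or terminal factor $1+t_R\sigma_R$ by a ring with strengths $(2^{q-1}t_R,\frac12,\dots,\frac12)$, and apply Lemma 4.i.

The first model has $w_{12}=w$ and terminal strengths $0$. The second has $w_{12}=0$ and terminal strengths $\tanh h_u$. By eq.(4), their logical laws are $\mathbb P$ and $\mathbb P'$. Their degrees and fields are bounded, and Claim i holds by Lemma 4.i.

Any $k$ spins lie in the blocks of $k$ checks, on rings $R_1,\dots,R_k$. Some layer $j$ contains none of these checks. Given $x_1,x_2$ and $\sigma$, the remaining shares outside layer $j$ are independent and uniform. On a ring $R$, the product of the layer-$j$ shares is determined by $\sigma_R$ and the other layers.

Hence the law of the $k$ spins is obtained by applying a Markov kernel to $(x_1,x_2,\sigma_{R_1},\dots,\sigma_{R_k})$. The kernels of the two models differ by $\mathcal O(\tau)$, since their strengths do. The laws of the input differ by $\mathcal O(\tau\log(1/\tau))$, by eq.(13) and Fourier inversion.

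Take $\tau=CN^{-1/(2+\epsilon)}$ and add isolated spins to reach $N$. Claim ii follows for large $N$. □

## Appendix F. Proof of Theorem 10

We choose small constants in the order $\lambda,\zeta,\varepsilon,\alpha$.

*The model.* In a quiet amplifier, use offsets to set the coupling of each $e\in U_{\rm leaf}$ to $\operatorname{sign}v_e$, or to $1$ if $v_e=0$. Take $J$ large enough that each offset spin copies its first neighbor with probability at least $1-\zeta$.

A *weak edge* is an isolated pair with coupling $\alpha\le1$. Its fields are negative and independent of $\alpha$, and each of its spins is positive with probability at most $\zeta$.

A *unit* consists of one weak edge and one modified amplifier of every admissible size $m\le\varepsilon^2/\rho_0^2$. It has $\mathcal O(\rho_0^{-2})$ spins. Take $\lfloor c'N\rho_0^2\rfloor\ge1$ disjoint units, with $c'$ small enough that they use at most $N/2$ spins. The remaining $n\ge N/2$ spins are isolated and uniform, and we call them *free*.

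*Decoupling.* A spin in a unit is positive with probability at most $2\zeta$. So every $\phi_e$ involving such a spin has variance at most $32\zeta$. Take $\zeta\le c\lambda^2$, and take the constant in $T\ge C\log N$ large. By Bernstein's and Hoeffding's inequalities, with probability $1-o(1)$,

$$|\xi_e|\le\rho_0/4\ \text{ for all }e\text{ meeting a unit},\qquad\|\xi\|_\infty\le C\rho_0,\qquad\max_i|\hat\mu_i|\le1-c.\tag{15}$$

We work on this event. Partition the spins into the amplifiers, the weak edges, and the set of all free spins. Between different parts, the empirical covariance is $\xi_{ij}-\xi_i\xi_j$, which has absolute value at most $\rho_0/2$.

The solution of eq.(2) on each part matches the empirical means. For $\rho\ge\rho_0$, the product of these solutions therefore satisfies the optimality conditions of the whole problem. We may analyze each part separately.

*Claim i for $\rho\ge2\alpha$.* The covariance of a weak edge is at most $\tanh\alpha$. Its empirical covariance is thus at most $\alpha+\rho_0/2\le\rho$ in absolute value, so its fitted coupling is zero. Every unit loses an edge.

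*Claim i for $\rho_0\le\rho<2\alpha$.* By Theorem 3.ii on two spins, every weak edge has $|\hat w|\le C_1\alpha$, where $C_1$ does not depend on $\alpha$.

If $\alpha\le\varepsilon/8$, every unit contains an amplifier with $\varepsilon/2<\rho\sqrt m\le\varepsilon$. On that amplifier, Theorem 3.ii gives $\|\delta\|_2\le C\varepsilon<1$. The couplings in $U_{\rm leaf}$ therefore keep their signs.

The optimality condition is $\nabla\Lambda(\delta)=\xi-\rho z$, where $\|z\|_\infty\le1$ and $v_ez_e=|v_e|$ on $U_{\rm leaf}$. By eq.(15) and Lemma 6.i,

$$-\langle v,\nabla\Lambda(\delta)\rangle\ge\frac34\rho\sum_{e\in U_{\rm leaf}}|v_e|-C\rho\ge c\varepsilon-C\alpha.$$

By Lemma 6.ii, some non-edge in $U_{\rm top}$ has $|\hat w_e|\ge c\varepsilon-C\varepsilon^2-C\alpha$. Choosing $\varepsilon$ and then $\alpha$ small makes this larger than $C_1\alpha$. Every threshold thus keeps this false edge or removes the weak edge. Again every unit contains an error, which proves Claim i.

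*Claim ii.* Call a pair of free spins *marked* if $|\xi_{ij}|\ge2\rho_0$. The standard lower bound on binomial tails shows that a pair is marked with probability $p\ge ce^{-CT\rho_0^2}$, with absolute constants. For small $\lambda$ and large $N$, this is at least $N^{-1/4}$.

The number of marked pairs at a free spin is binomial with parameters $n-1$ and $p$. With probability $1-o(1)$, all these numbers lie in $[np/2,2np]$.

Let $A_{ij}=c_0\operatorname{sign}(\xi_{ij})/(np)$ on marked pairs, and let $A$ vanish elsewhere. Then $\|A\|_1\ge c_0n/4$ and $\|A\|_2^2\le C/p$. As a symmetric matrix, $A$ has operator norm at most $2c_0$.

For independent signs and a zero-diagonal matrix of sufficiently small operator norm, the log-moment generating function of the quadratic form is at most $C$ times the squared Frobenius norm (Rudelson & Vershynin, 2013, proof of Theorem 1.1). Since $N\rho_0\ge c\sqrt N$, every $\rho<\rho_0$ satisfies

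$$\min F\le F(A)\le C/p-\rho_0\|A\|_1\le-cN\rho_0.\tag{16}$$

At the minimizer, the first moments are matched:

$$\hat\mu_i=\mathbb E_{\hat\theta}\tanh\Big(\hat b_i+\sum_j\hat w_{ij}x_j\Big).$$

By eq.(15), this gives $|\hat b_i|\le C+\sum_j|\hat w_{ij}|$, and so $|\delta_i|\le C+2\sum_j|\delta_{ij}|$. Using $\Lambda\ge0$ in eq.(3), we obtain

$$\min F\ge-C\rho_0\|\hat{\mathbf W}-\mathbf W^*\|_1-C\sum_i|\xi_i|.$$

The last sum has mean at most $N/\sqrt T$. By Markov's inequality, it is $o(N\rho_0)$ with probability $1-o(1)$. Comparing with eq.(16) proves Claim ii. □
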